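\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\no}[1]{\|#1\|_{\cV,1}}
\newcommand{\nt}[1]{\|#1\|_{\cV,2}}

\title{The sample complexity of mixed $\ell_1$ regularization in Banach spaces:\\ thresholds for random sampling and a deterministic alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

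\begin{document}
\maketitle

\begin{abstract}
Simultaneous compressed sensing reconstructs the solution of a parameterized PDE from samples by minimizing the sum of the norms of its polynomial coefficients. For a Hilbert solution space, the number of random samples needed is nearly linear in the sparsity $s$. For a Banach space $\cV$, the known general bounds are quadratic. We determine the sample complexity for Legendre, Chebyshev and Walsh polynomials of fixed total degree, when the number of parameters is a sufficiently large power of $s$.

If $\cV$ has nontrivial type, a fixed $s$-sparse signal requires $\Gamma^2$ random samples, up to a constant factor and an additive term $O(s\log^2s)$. Here $\Gamma$ is the mean norm of a Gaussian sum of functionals that norm its coefficients. For Walsh polynomials, and for the other two systems in degree one, there is a sharp phase transition at $(1+o(1))\Gamma^2$ whenever $\Gamma^2\gg s\log^2 s$. For infinite-dimensional $\cV$ of nontrivial type, the worst signal requires $s^{2-2/q+o(1)}$ samples, where $q$ is the cotype index of $\cV$. Uniform recovery has the same exponent in Lebesgue and Sobolev spaces, but its exponent can be arbitrarily close to $2$ in uniformly convex spaces of cotype $2$.

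Finally, for the Chebyshev system we construct $s^{1+o(1)}$ deterministic points that give uniform, stable recovery in every Banach space. In the supremum norm, therefore, random sampling has a quadratic bottleneck that deterministic sampling avoids.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many models in uncertainty quantification are families of boundary value problems
\begin{equation}\label{eq:pde}
\mathcal D(u,y)=0\quad\text{in }D,\qquad y=(y_1,\dots,y_d)\in\cU,
\end{equation}
with a solution $u(y)$ in a function space $\cV$ for each parameter $y$. The map $y\mapsto u(y)$ often has a polynomial expansion in which a small but unknown set of $\cV$-valued coefficients dominates \cite{CDS}. Compressed sensing is a natural way to find these coefficients from few solves of \eqref{eq:pde}; see \cite{CDTW,FR}.

Dexter, Tran and Webster \cite{DTW} proposed to reconstruct the whole map by minimizing the sum of the $\cV$-norms of the coefficients, subject to agreement with the data. They called this \emph{simultaneous compressed sensing} (SCS). For a Hilbert space $\cV$, they showed that the scalar restricted isometry property (RIP) implies a $\cV$-valued null space property. Hence a number of random samples linear in the sparsity $s$, up to logarithms, is sufficient. This fact underlies much of the later theory of Hilbert-valued approximation \cite{ABDM1}.

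However, many solution spaces are not Hilbert spaces. Nonlinear diffusion is posed in $W^{1,r}$, mixed formulations of flow problems use $L^4$ \cite{ADM}, and pointwise control requires a supremum norm. The transfer from scalars in \cite{DTW} rests on Parseval's identity, which is then unavailable. Adcock, Brugiapaglia, Dexter and Moraga \cite{ABDM2} extended the analysis to Banach spaces with a number of samples \emph{quadratic} in the sparsity, and left open whether the loss is real. Coherence conditions for joint sparsity with non-Euclidean row norms \cite{CH,Tropp06} also lead to quadratic bounds. Negahban and Wainwright \cite{NW} showed, for two channels, that the $\ell_\infty$ row norm can cost a constant factor. The general theory of phase transitions \cite{ALMT} does not apply, because in SCS one scalar matrix acts on all channels.

In this paper we show that the loss is real, compute it, and remove it by changing the sample points. The central quantity is
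\[
\Gamma(c)=\inf\ \E\Big\|\sum_{\nu\in\operatorname{supp}c}g_\nu x_\nu^*\Big\|_{\cV^*},
\]
where the $g_\nu$ are independent standard Gaussians and the infimum is over functionals $x^*_\nu$ that norm the coefficients $c_\nu$. Theorem~\ref{thm:upper} shows that $(1+\alpha)\lambda\Gamma(c)^2$ samples suffice, up to a term nearly linear in $s$. It holds for every Banach space and every bounded orthonormal system. The factor $\lambda$ is bounded in terms of the system, and equals $1$ in several cases. Theorem~\ref{thm:lower} shows that $(1-\alpha)\Gamma(c)^2$ samples do not suffice, provided that $\cV$ has nontrivial type, many parameters are inactive, and $\Gamma(c)^2\gg s\log^2s$. Both proofs use a central limit theorem whose relative error is uniform over all norms.

We then treat the worst signal, uniform recovery, and deterministic sampling. The table lists the exponents $e$ in the sample complexity $s^{e+o(1)}$, for Chebyshev polynomials of fixed total degree in $d$ variables with $s^3\le d\le s^{O(1)}$.
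\begin{center}
\begin{tabular}{lccc}
\hline
infinite-dimensional $\cV$ & random, each signal & random, uniform & deterministic\\
\hline
$L^r$, $W_0^{1,r}$, $1\le r\le2$ & $1$ & $1$ & $1$\\
$L^r$, $W_0^{1,r}$, $2<r\le\infty$ & $2-2/r$ & $2-2/r$ & $1$\\
nontrivial type, cotype index $q$ & $2-2/q$ & $\ge 2-2/q$ & $1$\\
a certain quotient of $\ell_r$, $1<r<2$ & $1$ & $\ge 2r/(3r-2)$ & $1$\\
\hline
\end{tabular}
\end{center}
Classical deterministic constructions for sparse trigonometric and Chebyshev recovery \cite{Iwen,XZ} use quadratically many points, and random sampling is the usual remedy. For $r=\infty$ these roles are exchanged. Our point sets adapt to polynomials the use of linear lossless expanders by Cheraghchi and Indyk \cite{CI} for the scalar Walsh--Hadamard transform.

The paper is organized as follows. Section~\ref{sec:background} recalls the model problem and the Banach space results that we use. Section~\ref{sec:setting} formulates the recovery problem. Section~\ref{sec:random} contains the results on random sampling, and Section~\ref{sec:design} the deterministic construction and its application to parameterized PDEs.

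\section{Background on parameterized PDEs in Banach spaces}\label{sec:background}

A model for \eqref{eq:pde} is
\begin{equation}\label{eq:model}
-\nabla\cdot\Big(\Big(a_0+\sum_{j=1}^dy_ja_j\Big)\nabla u\Big)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
with $y\in[-1,1]^d$ and $\cV=W_0^{1,r}(D)$, normed by $\|\nabla v\|_{L^r}$. If $-\nabla\cdot(a_0\nabla)$ is an isomorphism from $\cV$ onto $W^{-1,r}(D)$, then \eqref{eq:model} takes the form
\begin{equation}\label{eq:affine}
\Big(I+\sum_{j=1}^dy_jB_j\Big)u(y)=u_0,
\end{equation}
with operators $B_j$ on $\cV$ whose norms are at most a constant times $\|a_j\|_{L^\infty}$.

All Banach spaces are real. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters. We write $r'$ for the exponent conjugate to $r$, and $g,g'$ for independent standard Gaussian vectors. For an operator $U$ from a finite-dimensional Euclidean space to a Banach space, put $\gamma(U)=\E\|Ug\|$. We identify a finite family $x=(x_j)$ with the operator $e_j\mapsto x_j$. For every matrix $M$,
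\begin{equation}\label{eq:ideal}
\|U\|\le2\gamma(U),\qquad \gamma(UM)\le\gamma(U)\|M\|.
\end{equation}
We use symmetrization and the contraction principle \cite[Chapters 4 and 6]{LT} freely. We also need Pisier's inequality \cite{Pisier86}: for smooth $F$ with values in a finite-dimensional normed space,
\begin{equation}\label{eq:pisier}
\E\|F(g)-\E F(g)\|\le\tfrac\pi2\,\E\|DF(g)g'\|.
\end{equation}

The space $\cV$ has \emph{type} $p\in(1,2]$ with constant $T$, respectively \emph{cotype} $q\in[2,\infty]$ with constant $C_q(\cV)$, if all finite families satisfy
\[
\E\Big\|\sum_j\pm x_j\Big\|\le T\Big(\sum_j\|x_j\|^p\Big)^{1/p},
\qquad\text{respectively}\qquad
\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le C_q(\cV)\gamma(x).
\]
Here the signs are independent and uniform. \emph{Nontrivial type} means type $p$ for some $p>1$; every uniformly convex space has it. The \emph{cotype index} $q_\cV$ is the infimum of the cotypes of $\cV$. For $L^r(D)$ and $W_0^{1,r}(D)$ it equals $\max\{r,2\}$ and is attained. We use two classical theorems.
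\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} (Maurey and Pisier \cite{MP}.) If $\dim\cV=\infty$ and $q=q_\cV$, then for each $s$ there are $x_1,\dots,x_s\in\cV$ with $\|t\|_q\le\|\sum_jt_jx_j\|\le2\|t\|_q$ for all $t\in\R^s$.
\item\label{B2} (Pisier \cite{Pisier82}, \cite[Chapters 2 and 3]{Pisier89}.) Let $K(\cV)$ be the least constant such that every finite family $x^*$ in $\cV^*$ satisfies
\[
\gamma(x^*)\le K(\cV)\sup\Big\{\sum_j\langle x_j^*,x_j\rangle:\ \gamma(x)\le1\Big\}.
\]
Then $K(\cV)<\infty$ if $\cV$ has nontrivial type, and $K(\cV)\le C\log(1+\dim\cV)$.
\end{enumerate}

\section{Problem setting and methodology}\label{sec:setting}

Let $\varrho$ be a probability measure on $\cU$, and let $(\Psi_\nu)_{\nu\in\cJ}$ be a real orthonormal system in $L^2_\varrho(\cU)$, with
\[
N=\#\cJ,\qquad \Theta=\max_{\nu\in\cJ}\|\Psi_\nu\|_{L^\infty}<\infty.
\]
Our main examples are the Legendre and Chebyshev polynomials on $[-1,1]^d$ and the Walsh polynomials on $\{-1,1\}^d$, of total degree at most $k\ge1$. We call these the \emph{total degree systems}. They satisfy $\Theta^2\le3^k$ and $N\le(d+1)^k$.

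For $c\in\cV^N$ write $u_c=\sum_\nu c_\nu\Psi_\nu$ and $\|c\|_{\cV,p}=(\sum_\nu\|c_\nu\|^p)^{1/p}$. Let $c_S$ be the restriction of $c$ to $S\subset\cJ$, and put $\sigma_s(c)=\min_{\#S\le s}\no{c_{S^c}}$. Given points $y^1,\dots,y^m$, let $A=(m^{-1/2}\Psi_\nu(y^i))_{i,\nu}$. The data are any $b\in\cV^m$ with $\nt{Ac-b}\le\eta$, so that $\eta$ accounts for truncation and discretization errors. The SCS problem of \cite{DTW} is
\begin{equation}\label{eq:scs}
\text{minimize}_{z\in\cV^N}\ \no z\quad\text{subject to}\quad\nt{Az-b}\le\eta.
\end{equation}
A minimizer need not exist if $\cV$ is not reflexive. We therefore prove error bounds for every \emph{admissible} $c^\#$, meaning every feasible vector with $\no{c^\#}\le\no c$. All minimizers are admissible. We say that $c$ is \emph{recovered exactly} if it is the unique minimizer for $b=Ac$ and $\eta=0$.

For $S\subset\cJ$ put $\psi=(\Psi_\nu)_{\nu\in S}$ and
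\[
\lambda_S=\max\Big\{1,\ \max_{\nu\notin S}\Big\|\int_\cU\Psi_\nu^2\,\psi\psi^{T}d\varrho\Big\|\Big\}\le\Theta^2.
\]
We have $\lambda_S=1$ for Walsh systems, where $\Psi_\nu^2=1$. We also have $\lambda_S=1$ for total degree systems with $k=1$, where $\Psi_\nu$ is independent of $\psi$.

\begin{definition}[Gaussian size of a signal]
For $c\in\cV^N$ and $S\subset\cJ$, let $\partial(c_S)$ be the set of families $(x^*_\nu)_{\nu\in S}$ in $\cV^*$ with $\|x_\nu^*\|\le1$ and $\langle x^*_\nu,c_\nu\rangle=\|c_\nu\|$. Put
\[
\Gamma(c_S)=\inf\{\gamma(x^*):\ x^*\in\partial(c_S)\}.
\]
When $S$ is the support of $c$, we write $\Gamma(c)$.
\end{definition}

If $\#S=s$, then $\Gamma(c_S)\le s$. By \ref{B2} and H\"older's inequality,
\begin{equation}\label{eq:Gcotype}
\Gamma(c_S)\le K(\cV)\,C_q(\cV)\,s^{1-1/q}.
\end{equation}

\begin{remark}[Localized coefficients are the expensive ones]\label{rem:Lr}
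In a Hilbert space, $\Gamma(c)\le\sqrt s$ for every $s$-sparse $c$. In $L^r(D)$ with $1<r<\infty$, norming functionals are unique, and $\Gamma(c)$ is comparable, with constants depending on $r$, to
\[
\Big\|\Big(\sum_{\nu\in\operatorname{supp}c}\big(|c_\nu|/\|c_\nu\|_{L^r}\big)^{2r-2}\Big)^{1/2}\Big\|_{L^{r'}}.
\]
On a bounded domain this is $O(\sqrt s)$ if the ratios $\|c_\nu\|_{L^\infty}/\|c_\nu\|_{L^r}$ are bounded. If the $s$ coefficients have disjoint supports, then $\Gamma(c)=\E\|g\|_{\ell_{r'}^s}$, which is of order $s^{1-1/r}$.
\end{remark}

The lower bounds need basis functions that compete with those in $S$.

\begin{definition}[Spare functions]
A set $S\subset\cJ$ has $n$ \emph{spare functions} if there is $\cJ_0\subset\cJ\setminus S$ with $\#\cJ_0=n$ such that, under $\varrho$, the $\Psi_\nu$ with $\nu\in\cJ_0$ are i.i.d., centered, bounded by $\sqrt3$, and jointly independent of $\psi$.
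\end{definition}

In a total degree system, a set of $s$ indices involves at most $ks$ variables. The linear polynomials in the remaining variables supply at least $d-ks$ spare functions.

Uniform guarantees will follow from the usual null space argument.

\begin{lemma}\label{lem:nsp}
Suppose that $\no{h_S}\le\frac14\no h+\tau\nt{Ah}$ for all $h\in\cV^N$ and all $S$ with $\#S\le s$. Then $\no{c-c^\#}\le4\sigma_s(c)+8\tau\eta$ for every $c$ and every admissible $c^\#$.
\end{lemma}

\begin{proof}
Let $h=c^\#-c$, and let $S$ attain $\sigma_s(c)$. Admissibility gives $\no{h_{S^c}}\le\no{h_S}+2\sigma_s(c)$ and $\nt{Ah}\le2\eta$. Hence $\no h\le\frac12\no h+4\tau\eta+2\sigma_s(c)$.
\end{proof}

\section{Framework for SCS recovery from random samples}\label{sec:random}

In this section the points $y^i$ are drawn independently from $\varrho$. Section~\ref{sec:clt} proves two Gaussian approximation lemmas. Section~\ref{sec:fixed} uses them to locate the threshold of a fixed signal. Sections~\ref{sec:worst} and~\ref{sec:uniform} treat the worst signal and uniform recovery.

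\subsection{Gaussian approximation in arbitrary norms}\label{sec:clt}

The first lemma is proved by Lindeberg--Slepian interpolation. The point is that the Hessian of a smoothed norm is positive, has trace controlled by the Gaussian mean of the norm, and changes by a small \emph{relative} amount under small shifts.

\begin{lemma}\label{lem:clt}
For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent centered vectors in $\R^n$ with $\|\xi_i\|_2\le\beta$ and $\Sigma:=\sum_i\E\xi_i\xi_i^T\preceq I$. If $\beta^2\log(2n)\le c_\delta$, then every operator $U$ from $\R^n$ to a Banach space satisfies
\[
\Big|\,\E\Big\|U\sum_i\xi_i\Big\|-\gamma(U\Sigma^{1/2})\Big|\le\delta\,\gamma(U).
\]
\end{lemma}

\begin{proof}
Normalize $\gamma(U)=1$, so that $\|U\|\le2$, and put $\tau=\delta/8$. Define
\[
\phi_0(x)=\|Ux\|,\qquad\phi_1(x)=\E\phi_0(x+\tau g),\qquad\phi(x)=\E\phi_1(x+\tau g).
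\]
Then $|\phi-\phi_0|\le2\tau$. Let $H_1$ and $H$ be the Hessians of $\phi_1$ and $\phi$. Gaussian integration by parts gives $H_1(x)=\tau^{-1}\E[\nabla\phi_0(x+\tau g)g^T]$. Since $\phi_1$ is convex and $|\langle\nabla\phi_0,v\rangle|\le\|Uv\|$ almost everywhere,
\[
0\preceq H_1\preceq(2/\tau)I,\qquad\tr H_1\le1/\tau.
\]

For $\|v\|_2\le\beta$, shifting the Gaussian measure gives
\[
H(x+v)=\E[H_1(x+\tau g)L],\qquad L=\exp\big(\langle g,v\rangle/\tau-\|v\|_2^2/(2\tau^2)\big).
\]
If $c_\delta$ is small, then $\E(L-1)^2\le1$, and $|L-1|>\tau^2$ implies $|\langle g,v\rangle|>\tau^3/4$. By the Cauchy--Schwarz inequality, again for small $c_\delta$,
\[
\E(|L-1|-\tau^2)_+\le2\exp\big(-\tau^6/(64\beta^2)\big)\le\tau^2/(2n).
\]
Put $\widetilde H=H+(\tau n)^{-1}I$. Using $0\preceq H_1\preceq(2/\tau)I$, we obtain
\begin{equation}\label{eq:harnack}
\big|\xi^T(H(x+v)-H(x))\xi\big|\le\tau^2\,\xi^T\widetilde H(x)\xi
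\qquad(x,\xi\in\R^n,\ \|v\|_2\le\beta).
\end{equation}
In particular $\widetilde H(x+v)\preceq2\widetilde H(x)$. Also $\tr\widetilde H\le2/\tau$.

Let $\Sigma_i=\E\xi_i\xi_i^T$, $Z_t=\sqrt t\sum_i\xi_i+\sqrt{1-t}\,\Sigma^{1/2}g$, and $Z_t^i=Z_t-\sqrt t\,\xi_i$. As $\xi_i$ is centered and independent of $Z_t^i$,
\[
2\frac{d}{dt}\E\phi(Z_t)=\sum_i\Big(\int_0^1\E\big[\xi_i^TH(Z_t^i+\theta\sqrt t\,\xi_i)\xi_i\big]d\theta-\E\tr\big(\Sigma_iH(Z_t)\big)\Big).
\]
By \eqref{eq:harnack}, each of the two terms with index $i$ differs from $\E\tr(\Sigma_iH(Z_t^i))$ by at most
\[
\tau^2\E\tr\big(\Sigma_i\widetilde H(Z_t^i)\big)\le2\tau^2\E\tr\big(\Sigma_i\widetilde H(Z_t)\big).
\]
Summing over $i$ and using $\Sigma\preceq I$ gives $|\frac d{dt}\E\phi(Z_t)|\le4\tau$. Therefore $|\E\phi_0(Z_1)-\E\phi_0(Z_0)|\le8\tau=\delta$.
\end{proof}

For a Gaussian vector, inserting an orthogonal projection cannot increase a mean norm, by \eqref{eq:ideal}. The next lemma gives a nearly lossless substitute for bounded variables, when the projection has small diagonal.

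\begin{lemma}\label{lem:proj}
For each $\delta\in(0,1)$ there is $c'_\delta>0$ with the following property. Let $a\in\R^m$ have i.i.d.\ centered entries of variance one, bounded by $\sqrt3$. Let $\Pi$ be an orthogonal projection on $\R^m$ with $\max_i\|\Pi e_i\|_2\le\beta$ and $\beta\log(2m)\le c'_\delta$. Then every operator $W$ from $\R^m$ to a Banach space satisfies
\[
\E\|Wa\|\ge(1-\delta)\,\gamma(W\Pi).
\]
\end{lemma}

\begin{proof}
We may assume that the target space is finite-dimensional. Put $\tau=\delta/6$, $W'=W(I-\Pi)$ and $Y=\Pi(a+\tau g)$. Choose measurably a functional $f(Y)$ of norm at most one that norms $WY$. Then
\begin{equation}\label{eq:split}
\E\|Wa\|\ge\E\langle f(Y),W\Pi a\rangle+\E\langle f(Y),W'a\rangle.
\end{equation}
The first term is at least $\E\|W\Pi a\|-2\tau\gamma(W\Pi)$. By Lemma~\ref{lem:clt} with $\xi_i=a_i\Pi e_i$ and $U=W\Pi$, it is at least $(1-3\tau)\gamma(W\Pi)$.

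For the second term, note that $Y-a_i\Pi e_i$ is independent of $a_i$. Hence $\E[a_if(Y-a_i\Pi e_i)]=0$. After a shift of $g$, this reads $\E[a_iL_if(Y)]=0$, where
\[
v=\Pi g,\qquad L_i=\exp\big(-a_iv_i/\tau-a_i^2\|\Pi e_i\|_2^2/(2\tau^2)\big).
\]
So the second term in \eqref{eq:split} equals $\E\langle f(Y),W'\zeta\rangle$, with
\[
\zeta_i=a_i(1-L_i)=\frac{v_i}\tau+\frac{(a_i^2-1)v_i}\tau+\rho_i,\qquad
\rho_i=a_i\Big(1-L_i-\frac{a_iv_i}\tau\Big).
\]

We estimate the three parts of $W'\zeta$. The first vanishes because $W'\Pi=0$. Given $g$, the second is a sum of independent centered vectors. By symmetrization and contraction, its mean norm is at most
\[
C\tau^{-1}\E\|v\|_\infty\,\gamma(W)\le C\tau^{-1}\beta\sqrt{\log(2m)}\,\gamma(W).
\]
Given $a$, the vector $\rho$ is a centered function of $g$ with Jacobian $\tau^{-1}\operatorname{diag}(a_i^2(L_i-1))\Pi$. By \eqref{eq:pisier} and \eqref{eq:ideal},
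\[
\E\|W'\rho\|\le C\tau^{-1}\gamma(W)\,\E\max_i|L_i-1|\le C\tau^{-2}\beta\sqrt{\log(2m)}\,\gamma(W).
\]
The last step uses $|L_i-1|\le(1+L_i)|\log L_i|$ and moments of order $2\log(2m)$. It is valid once $\beta\sqrt{\log(2m)}\le\tau$.

Finally, contraction and $\E|a_i|\ge1/\sqrt3$ give
\[
\gamma(W)\le\E\|g\|_\infty\,\E\Big\|\sum_i\pm We_i\Big\|\le C\sqrt{\log(2m)}\,\E\|Wa\|.
\]
Thus $(1+C\tau^{-2}\beta\log(2m))\,\E\|Wa\|\ge(1-3\tau)\gamma(W\Pi)$. This proves the lemma for small $c'_\delta$.
\end{proof}

\subsection{The threshold for a fixed signal}\label{sec:fixed}

We begin with sufficiency. The dual certificate is built by the golfing scheme of Gross \cite{Gross}; see also \cite{CP}. Here the residual is an operator, and its size is measured by $\gamma$.

\begin{theorem}\label{thm:upper}
Let $\cV$ be any Banach space. Fix $c\in\cV^N$, a set $S\subset\cJ$ with $\#S=s\ge1$, and $\alpha,\varepsilon\in(0,1/2]$. Suppose that
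\begin{equation}\label{eq:mupper}
m\ge\max\big\{(1+\alpha)\lambda_S\,\Gamma(c_S)^2,\ C_\alpha\Theta^4s\log(2s)\log(2N/\varepsilon)\big\}.
\end{equation}
Then, with probability at least $1-\varepsilon$, for all data with $\nt{Ac-b}\le\eta$ and all admissible $c^\#$,
\begin{equation}\label{eq:errupper}
\|u_c-u_{c^\#}\|_{L^2_\varrho(\cU;\cV)}\le C_\alpha\big(\no{c_{S^c}}+s\eta\big).
\end{equation}
In particular, $c$ is recovered exactly if it is supported in $S$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1/100]$, depending only on $\alpha$, such that
\begin{equation}\label{eq:delta}
(1+\delta)^2\big((1-\delta)(1+\alpha)\big)^{-1/2}\le1-4\delta.
\end{equation}
Put $t=4\log(2N/\varepsilon)$ and $L=1+\lceil\log(2s)\rceil$.

\emph{Step 1: one batch of samples.} Fix $U:\R^S\to\cV^*$ and $\nu\notin S$, and take $n\ge C_\delta\Theta^4st$ samples. We claim that, with probability at least $1-e^{-t}$,
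\begin{equation}\label{eq:batch}
\Big\|\frac1n\sum_{i=1}^n\Psi_\nu(y^i)U\psi(y^i)\Big\|\le(1+\delta)\sqrt{\frac{\lambda_S}n}\,\gamma(U)+\frac{\delta\|U\|}{\sqrt s}.
\end{equation}
The vector $\Psi_\nu\psi$ is centered by orthogonality. Its covariance is at most $\lambda_SI$ and its length is at most $\Theta^2\sqrt s$. Let $Z$ be $n$ times the left side of \eqref{eq:batch}. Lemma~\ref{lem:clt} gives $\E Z\le(1+\delta/3)\sqrt{\lambda_Sn}\,\gamma(U)$.

Bousquet's inequality \cite{Bousquet} applies to the norm $Z$ of a sum of i.i.d.\ centered vectors of norm at most $B$. If every unit functional of the sum has variance at most $V$, it gives
\[
Z\le\E Z+\sqrt{2t(V+2B\,\E Z)}+Bt/3
\]
with probability at least $1-e^{-t}$. The right side is at most $(1+\delta/3)\E Z+\sqrt{2Vt}+4Bt/\delta$. Taking $B=\Theta^2\sqrt s\|U\|$ and $V=n\Theta^2\|U\|^2$ proves \eqref{eq:batch}.

\emph{Step 2: the certificate.} Split the samples into batches $I_1,\dots,I_L$. For $l\ge2$, batch $l$ has size $m_l=\lfloor\delta m2^{-l}\rfloor+\lfloor\delta m/(2L)\rfloor$. The first batch contains the remaining samples. Thus
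\[
m_1\ge(1-\delta)m,\qquad m_l\ge\max\{\delta m2^{-l},\ \delta m/(4L)\}\quad(l\ge2),
\]
and by \eqref{eq:mupper} every batch is large enough for Step 1.

Choose $x^*\in\partial(c_S)$ with $\gamma(x^*)\le(1+\delta)\Gamma(c_S)$, taking $x^*=0$ if $c_S=0$. Let $U_0e_\nu=x_\nu^*$, so that $\|U_0\|\le\sqrt s$. Define
\[
G_l=\frac1{m_l}\sum_{i\in I_l}\psi(y^i)\psi(y^i)^T,\qquad U_l=U_{l-1}(I-G_l).
\]
We require three properties:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \eqref{eq:batch} holds in batch $l$ with $U=U_{l-1}$, for all $l$ and all $\nu\notin S$;
\item $\|I-G_l\|\le\delta^2$ for all $l$;
\item every column of $A$ has length at most $\sqrt2$.
\end{enumerate}
Since $U_{l-1}$ depends only on earlier batches, Step 1 applies conditionally. The matrix Chernoff inequality \cite{Tropp12} bounds the failure probability in (ii), for each $l$, by $2s\exp(-\delta^4m_l/(3\Theta^2s))$. The scalar inequality bounds it in (iii), for each column, by $\exp(-m/(3\Theta^2))$. The total failure probability is at most $(LN+2sL+N)e^{-t}\le\varepsilon$. Assume from now on that (i)--(iii) hold.

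Put $w_i=m_l^{-1}U_{l-1}\psi(y^i)$ for $i\in I_l$, and $v_\nu=\sum_i\Psi_\nu(y^i)w_i$. For $\nu\in S$ the sum telescopes, giving $v_\nu=x_\nu^*-U_Le_\nu$. By (ii) and \eqref{eq:ideal}, both $\|U_l\|$ and $\gamma(U_l)$ contract by a factor $\delta^2$ at each step. For $\nu\notin S$, property (i) therefore gives
\[
\|v_\nu\|\le\sum_{l=1}^L\delta^{2l-2}\Big((1+\delta)^2\sqrt{\lambda_S/m_l}\;\Gamma(c_S)+\delta\Big).
\]
By \eqref{eq:mupper} and \eqref{eq:delta}, the first term is at most $1-3\delta$. The others sum to at most $\sum_{l\ge2}\delta^{2l-2}(2^{l/2}\delta^{-1/2}+\delta)\le\delta$. Hence
\begin{equation}\label{eq:cert}
\|v_\nu\|\le1-2\delta\quad(\nu\notin S),\qquad
\sum_{\nu\in S}\|v_\nu-x_\nu^*\|\le s^{3/2}\delta^{2L}\le\delta/3.
\end{equation}
Moreover $m\sum_i\|w_i\|^2\le\sum_l(m/m_l)\|U_{l-1}\|^2\tr G_l\le4s^2$. So every $h\in\cV^N$ satisfies
\begin{equation}\label{eq:pair}
\Big|\sum_\nu\langle v_\nu,h_\nu\rangle\Big|=\sqrt m\,\Big|\sum_i\langle w_i,(Ah)_i\rangle\Big|\le2s\nt{Ah}.
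\end{equation}

\emph{Step 3: the error.} Let $h=c^\#-c$ and $E=\|u_h\|_{L^2_\varrho(\cU;\cV)}$. The matrix $A_S^TA_S$ is an average of the $G_l$, so $A_S$ is injective and $\|A_S^\dagger\|\le\sqrt2$. Writing $A_\nu$ for the columns of $A$, we have
\[
u_h=\sum_{\nu\notin S}\big(\Psi_\nu-\psi^TA_S^\dagger A_\nu\big)h_\nu+\sum_i\big(\psi^TA_S^\dagger e_i\big)(Ah)_i.
\]
The scalar functions in the first sum have $L^2_\varrho$-norm at most $3$. The squared norms of those in the second sum add up to at most $2s$. Thus
\begin{equation}\label{eq:E}
E\le3\no{h_{S^c}}+2s\nt{Ah}.
\end{equation}

Admissibility and $\|c_\nu+h_\nu\|\ge\|c_\nu\|+\langle x_\nu^*,h_\nu\rangle$ give
\[
\no{h_{S^c}}\le2\no{c_{S^c}}-\sum_{\nu\in S}\langle x^*_\nu,h_\nu\rangle.
\]
Also $\|h_\nu\|=\|\int u_h\Psi_\nu\,d\varrho\|\le E$. By \eqref{eq:cert} and \eqref{eq:pair},
\[
\no{h_{S^c}}\le2\no{c_{S^c}}+2s\nt{Ah}+(1-2\delta)\no{h_{S^c}}+\delta E/3.
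\]
With \eqref{eq:E}, this yields $\delta\no{h_{S^c}}\le2\no{c_{S^c}}+3s\nt{Ah}$. Substituting in \eqref{eq:E} and using $\nt{Ah}\le2\eta$ proves \eqref{eq:errupper}.
\end{proof}

In the converse, the type constant affects only the number of spare functions and not the threshold. For the lower bounds we use the unnormalized matrices
\[
M=(\Psi_\nu(y^i))_{i\le m,\ \nu\in S},\qquad P=(\Psi_\nu(y^i))_{i\le m,\ \nu\in\cJ_0}.
\]
They are independent. The columns $a^1,\dots,a^n$ of $P$ are independent copies of a vector $a$ as in Lemma~\ref{lem:proj}.

\begin{theorem}\label{thm:lower}
Let $\cV$ have type $p\in(1,2]$ with constant $T$, and let $\alpha,\varepsilon\in(0,1/2]$. Let $c\in\cV^N$ have support $S$ of size $s$, where $S$ has $n\ge(C_\alpha Ts^2/\varepsilon)^{p'}$ spare functions. Suppose that
\[
\Gamma(c)^2\ge C_\alpha\Theta^2s\log^2(2s/\varepsilon)\qquad\text{and}\qquad m\le(1-\alpha)\Gamma(c)^2.
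\]
Then, with probability at least $1-\varepsilon$, $c$ is not a minimizer of \eqref{eq:scs} with $b=Ac$ and $\eta=0$.
\end{theorem}

\begin{proof}
Removing samples enlarges the feasible set, so we may take $m=\lfloor(1-\alpha)\Gamma(c)^2\rfloor\le s^2$. Choose $\delta\in(0,1/2)$, depending only on $\alpha$, with
\begin{equation}\label{eq:delta2}
(1+2\delta)\sqrt{(1+\delta)(1-\alpha)}<1-\delta.
\end{equation}
By the matrix Chernoff inequality, $\|M^TM/m-I\|\le\delta$ with probability at least $1-\varepsilon/3$. We condition on such an $M$.\footnote{The event that $c$ is not a minimizer is Borel, because it is relatively open in each set of matrices of a given rank.} Let $\Pi$ project onto the range of $M$. Then $\|\Pi e_i\|_2^2\le2\Theta^2s/m$, so Lemma~\ref{lem:proj} applies if $C_\alpha$ is large.

\emph{Step 1: infinitely many spare functions.} For $v\in\cV^m$ define
\[
|v|=\inf\big\{\sup\|F\|:\ \E[a_iF(a)]=v_i\text{ for all }i\big\},
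\]
where $F:[-\sqrt3,\sqrt3]^m\to\cV$ ranges over bounded Borel maps with finite-dimensional range. The choice $F(a)=\sum_ia_iv_i$ shows that $|v|\le\sqrt3\no v$. Also $|v|\ge\max_i\|v_i\|$. Thus $|\cdot|$ is an equivalent norm on $\cV^m$. The dual norm of $w\in(\cV^*)^m$ is
\[
\sup_{\sup\|F\|\le1}\E\langle Wa,F(a)\rangle=\E\|Wa\|,\qquad\text{where }We_i=w_i,
\]
since finitely valued maps $F$ can norm $Wa$ up to any prescribed error.

We claim that some $x\in\cV^S$ satisfies
\begin{equation}\label{eq:descent}
\no{c-x}+(1+2\delta)|Mx|<\no c.
\end{equation}
Otherwise $x=0$ minimizes the left side, which is a sum of continuous convex functions. The subdifferential sum rule then gives $x^*\in\partial(c)$ and $w$ with $x^*=M^Tw$ and $\E\|Wa\|\le1+2\delta$. As an operator, $x^*=WM=W\Pi M$. By \eqref{eq:ideal}, Lemma~\ref{lem:proj} and \eqref{eq:delta2},
\[
\Gamma(c)\le\|M\|\,\gamma(W\Pi)\le\sqrt{(1+\delta)m}\ \frac{1+2\delta}{1-\delta}<\Gamma(c).
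\]
This contradiction proves the claim.

\emph{Step 2: finitely many spare functions.} Put $\rho=|Mx|$, which is positive because $M$ is injective. Choose $F$ representing $Mx$ with $\sup\|F\|\le(1+\delta)\rho$. Neither $x$ nor $F$ depends on $P$. Let $z^0_j=F(a^j)/n$ and $\varpi=Mx-Pz^0$. Symmetrization and type $p$ give
\[
\E\|\varpi_i\|\le2T\sqrt3\,(1+\delta)\rho\,n^{-1/p'}.
\]
By Markov's inequality, $\no\varpi\le\delta\rho/2$ with probability at least $1-\varepsilon/3$.

Next, $\E\|PP^T/n-I\|_F^2\le2m^2/n$. So $PP^T\succeq(n/2)I$ with probability at least $1-\varepsilon/3$. In that case each column of $P^\dagger$ has $\ell_1$-norm at most $\sqrt2$. The vector $z=z^0+P^\dagger\varpi$, supported on $\cJ_0$, then satisfies $Pz=Mx$ and $\no z\le(1+2\delta)\rho$. By \eqref{eq:descent}, $c-x+z$ has the same samples as $c$ and a smaller mixed norm.
\end{proof}

\begin{corollary}[Sharp phase transition]\label{cor:sharp}
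Let $\cV$ have type $p>1$. Consider Walsh polynomials of fixed total degree, or Legendre or Chebyshev polynomials of total degree one. Let $s\to\infty$ with $s^{2p'+1}\le d\le s^{O(1)}$, and let $c$ be signals with $s$ nonzero coefficients and $\Gamma(c)^2/(s\log^2s)\to\infty$. For each fixed $\alpha\in(0,1/2]$, the probability of exact recovery tends to $1$ if $m\ge(1+\alpha)\Gamma(c)^2$, and to $0$ if $m\le(1-\alpha)\Gamma(c)^2$.
\end{corollary}

\begin{proof}
Here $\lambda_S=1$, $\Theta=O(1)$ and $\log N=O(\log s)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} apply for every fixed $\varepsilon$ and all large $s$.
\end{proof}

For example, take $\cV=L^4(D)$ and coefficients with disjoint supports. By Remark~\ref{rem:Lr}, the transition occurs at $(\E|g_1|^{4/3})^{3/2}s^{3/2}\approx0.757\,s^{3/2}$ samples. For Legendre and Chebyshev systems of higher degree, the two theorems place the transition between $\Gamma(c)^2$ and $\Theta^2\Gamma(c)^2$, up to factors $1+o(1)$.

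\subsection{The worst signal and cotype}\label{sec:worst}

Call $z$ a \emph{$\delta$-alias} of a nonzero $s$-sparse vector $c$ if their supports are disjoint, $Az=Ac$, and $\no z\le\delta\no c$. If $\delta<1$, then $c$ is not recovered by \eqref{eq:scs}.

An alias also limits every other decoder. Suppose that a map $\Delta:\cV^m\to\cV^N$ satisfies
\begin{equation}\label{eq:instance}
\no{v-\Delta(Av)}\le C_0\,\sigma_s(v)\qquad\text{for all }v\in\cV^N.
\end{equation}
Then $\Delta(Az)=\Delta(Ac)=c$, so $\no c\le\no{z-c}\le C_0\no z$. Hence $C_0\ge1/\delta$.

We construct aliases from the following standard estimate. It underlies Kashin representations \cite{LV} and is related to the quotient property \cite{Woj}.

\begin{lemma}\label{lem:kashin}
If $n\ge700m/\varepsilon^2$, then with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:kashin}
\|P^Tw\|_1\ge\tfrac n2\|w\|_2\qquad\text{for all }w\in\R^m.
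\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $w$ we have $\E\langle w,a\rangle^4\le3$. H\"older's inequality then gives $\E|\langle w,a\rangle|\ge1/\sqrt3$. By symmetrization and the contraction inequality for Lipschitz maps \cite[Chapter 4]{LT},
\[
\E\sup_{\|w\|_2\le1}\Big(\E|\langle w,a\rangle|-\frac1n\|P^Tw\|_1\Big)\le\frac2n\,\E\Big\|\sum_j\pm a^j\Big\|_2\le2\sqrt{m/n}.
\]
Apply Markov's inequality, noting that $2/\sqrt{700}<1/\sqrt3-1/2$.
\end{proof}

\begin{theorem}\label{thm:cotype}
Let $\dim\cV=\infty$, $q=q_\cV$ and $\#S=s$. There is a fixed $c$ with support $S$ that has the following property. If $S$ has $n\ge700m/\varepsilon^2$ spare functions, then with probability at least $1-\varepsilon$, $c$ has a $\delta$-alias with
\[
\delta=4\Theta\sqrt m\,s^{1/q-1}.
\]
The coefficients of the alias lie in the span of those of $c$.
\end{theorem}

\begin{proof}
Take $(c_\nu)_{\nu\in S}$ from \ref{B1}, and assume \eqref{eq:kashin}. The convex set $P([-1,1]^n)$ has support function $\|P^Tw\|_1$, so it contains the Euclidean ball of radius $n/2$. The columns of $M$ have length at most $\Theta\sqrt m$. Hence $M=PB$ for a matrix $B$ with entries bounded by $2\Theta\sqrt m/n$.

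Put $z=Bc_S$, supported on $\cJ_0$. Then $Az=Ac$. By \ref{B1}, $\no z\le4\Theta\sqrt m\,s^{1/q}$ and $\no c\ge s$.
\end{proof}

\begin{corollary}[Cotype determines the exponent]\label{cor:cotype}
Consider a total degree system with fixed $k$ and $s^3\le d\le s^{O(1)}$. Let $\dim\cV=\infty$. Let $m(s)$ be the least $m$ for which each $s$-sparse signal is recovered exactly with probability at least $1/2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\cV$ has nontrivial type, then $m(s)=s^{2-2/q_\cV+o(1)}$.
\item The same holds for every $\cV$ if the coefficients of $z$ in \eqref{eq:scs} are restricted to the span of the data $b_1,\dots,b_m$.
\item If $\cV$ is $L^r(D)$ or $W_0^{1,r}(D)$ with $2<r\le\infty$, then $m(s)\asymp s^{2-2/r}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:cotype} with $\varepsilon=1/4$ gives $m(s)\ge s^{2-2/q_\cV}/(16\Theta^2)$ for large $s$. This also covers (b). Indeed, if the coefficients of $c$ lie in the span of the data, then so do those of its alias. If they do not, then $c$ is not feasible.

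The upper bound in (a) follows from Theorem~\ref{thm:upper} and \eqref{eq:Gcotype}, by letting $q$ decrease to $q_\cV$. For (c), take $q=r$ when $r<\infty$, and use $\Gamma(c)\le s$ when $r=\infty$.

For (b), apply Theorem~\ref{thm:upper} in the span $\mathcal E$ of the coefficients of $c$. We have $K(\mathcal E)\le C\log(2s)$ and $C_q(\mathcal E)\le C_q(\cV)$. On the event used in that proof, $A_S$ is injective, so the data span exactly $\mathcal E$.
\end{proof}

\subsection{Uniform recovery of Banach-valued signals}\label{sec:uniform}

We now ask that one draw of the points recover all signals. In Lebesgue and Sobolev spaces this costs only logarithmic factors, because the Hilbert-valued result of \cite{DTW} can be applied at each point of $D$.

\begin{proposition}\label{prop:Lr}
Let $\cV$ be a closed subspace of $L^r(D;\mathcal H)$, where $1\le r\le\infty$ and $\mathcal H$ is a separable Hilbert space. Put $q=\max\{r,2\}$. Suppose that $A$ has the RIP of order $2\bar s$ with constant $1/2$, where $\bar s\ge16s^{2-2/q}$. Then every $c$ and every admissible $c^\#$ satisfy
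\[
\no{c-c^\#}\le4\sigma_s(c)+Cs^{1-1/q}m^{(1/r-1/2)_+}\eta.
\]
\end{proposition}

\begin{proof}
Let $h\in\cV^N$ and $\#S\le s$. The Hilbert-valued robust null space property \cite[Section 4.1]{DTW} gives, for almost every $x\in D$,
\[
\|h_S(x)\|_{\mathcal H,2}\le\bar s^{-1/2}\|h(x)\|_{\mathcal H,1}+C\|Ah(x)\|_{\mathcal H,2}.
\]
Take $L^r(D)$-norms. By Minkowski's inequality and the monotonicity of $\ell_p$-norms, the left side becomes at least $\|h_S\|_{\cV,q}$. For the same reasons, the right side becomes at most $\bar s^{-1/2}\no h+Cm^{(1/r-1/2)_+}\nt{Ah}$. Since $\no{h_S}\le s^{1-1/q}\|h_S\|_{\cV,q}$, Lemma~\ref{lem:nsp} applies.
\end{proof}

The RIP hypothesis holds with high probability when $m\ge C\Theta^2\bar s\log^4N$ \cite[Chapter 12]{FR}. For $L^r(D)$ and $W^{1,r}_0(D)$, Theorem~\ref{thm:cotype} shows that no decoder achieves \eqref{eq:instance} from random samples with a smaller power of $s$.

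In general, however, cotype does not control uniform recovery. The next construction borrows from Kislyakov and Pisier the idea of factoring out a Euclidean subspace of an $L^1$-space; see \cite{PisierF}.

\begin{theorem}\label{thm:gap}
For each $r\in(1,2)$ there is a quotient $\cV$ of $\ell_r$, uniformly convex and of cotype $2$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each fixed $s$-sparse signal is recovered exactly with probability at least $1-\varepsilon$ when $m\ge C_r\Theta^4s\log(2s)\log(2N/\varepsilon)$.
\item Let $\#S=s$, and let $S$ have at least $700m/\varepsilon^2$ spare functions. With probability at least $1-\varepsilon$, some nonzero signal supported in $S$ has a $\delta$-alias with $\delta=C_\varepsilon\Theta\,m^{3/2-1/r}/s$.
\end{enumerate}
In the setting of (b), uniform recovery therefore needs at least a constant times $(s/\Theta)^{2r/(3r-2)}$ samples.
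\end{theorem}

\begin{proof}
The Banach--Mazur compacta are separable. So there is a sequence of quotients of the spaces $\ell_r^n$, $n\ge1$, such that every such quotient is $2$-isomorphic to a term of the sequence. Let $\cV$ be the $\ell_r$-sum of this sequence. It is a quotient of $\ell_r$, hence uniformly convex. Its dual is a subspace of $\ell_{r'}$, so
\[
\gamma(x^*)\le\sqrt{r'}\Big(\sum_j\|x_j^*\|^2\Big)^{1/2}.
\]
Thus $\cV^*$ has type $2$, $\cV$ has cotype $2$, and $\Gamma(c_S)^2\le r's$. Part (a) follows from Theorem~\ref{thm:upper}.

For (b), use exactly $n=\lceil700m/\varepsilon^2\rceil$ spare functions, and assume \eqref{eq:kashin}. If $M$ is not injective, some nonzero signal supported in $S$ has the alias $0$. Otherwise define
\[
\mathcal Y=\ell_r^n\big/\{P^Tw:\ M^Tw=0\},
\]
and write $[\,\cdot\,]$ for the quotient map. For $\nu\in S$ choose $w^\nu$ with $M^Tw^\nu=e_\nu$. Put $c_\nu=[P^Tw^\nu]$ for $\nu\in S$, and $z_j=[e_j]$ for $j\in\cJ_0$.

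For each $w\in\R^m$, the vector $w-\sum_\nu(M^Tw)_\nu w^\nu$ lies in $\ker M^T$. Hence
\[
\sum_iw_i(Pz)_i=[P^Tw]=\sum_\nu(M^Tw)_\nu c_\nu=\sum_iw_i(Mc)_i,
\]
which shows that $Az=Ac$. Clearly $\|z\|_{\mathcal Y,1}\le n$.

Every representative of $c_\nu$ has the form $P^Tw$ with $M^Tw=e_\nu$. This forces $\|w\|_2\ge1/(\Theta\sqrt m)$. By \eqref{eq:kashin} and H\"older's inequality, $\|c_\nu\|_{\mathcal Y}\ge n^{1/r}/(2\Theta\sqrt m)$. After embedding $\mathcal Y$ in $\cV$ with distortion at most $2$, we obtain an alias with ratio $4\Theta\sqrt m\,n^{1/r'}/s$.
\end{proof}

\section{Deterministic sampling for simultaneous compressed sensing}\label{sec:design}

We now choose the points so that the geometry of $\cV$ plays no role. Throughout this section $(\Psi_\nu)_{\nu\in\cJ}$ is an orthonormal Chebyshev system with $\nu_j\le k$ for all $\nu\in\cJ$ and all $j$, where $k\ge1$.

Put $\Theta_\nu=\|\Psi_\nu\|_{L^\infty}$. Write $|\omega|=(|\omega_1|,\dots,|\omega_d|)$, and let $\Lambda=\{\omega\in\mathbb Z^d:|\omega|\in\cJ\}$. Exactly $\Theta_\nu^2$ frequencies satisfy $|\omega|=\nu$, and
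\begin{equation}\label{eq:freq}
u_h(\cos\theta)=\sum_{\omega\in\Lambda}\hat h_\omega e^{\mathrm i\omega\cdot\theta},\qquad
\hat h_\omega=h_{|\omega|}/\Theta_{|\omega|},\qquad
\no{\hat h}=\sum_\nu\Theta_\nu\|h_\nu\|.
\end{equation}
Identities with complex scalars are understood after applying a functional in $\cV^*$.

The next lemma is the expander of Guruswami, Umans and Vadhan \cite{GUV}, in the linear form used in \cite{CI}, preceded by a reduction of the dimension. We include the proof.

\begin{lemma}\label{lem:expander}
Let $\bar s,\ell\ge1$ be integers and let $\varepsilon\in(0,1)$. There is a finite field $\F$ of size
\[
Q\le Ck^2\ell\,\varepsilon^{-1}(2\bar s)^{1/\ell}\log(2\#\Lambda),
\]
and there are group homomorphisms $H_t:\mathbb Z^d\to\F^\ell$, $t\in\F$, with the following property. For every $R\subset\Lambda$ with $\#R\le2\bar s$, the set $\cN(R)=\{(t,H_t(\omega)):t\in\F,\ \omega\in R\}$ has at least $(1-\varepsilon)Q\,\#R$ elements.
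\end{lemma}

\begin{proof}
Choose a prime $p\in(2k,4k]$. Reduction modulo $p$ embeds $\Lambda$ in $\F_p^d$. While the ambient space has more than $p(\#\Lambda)^2$ elements, it contains a vector that is not a multiple of any difference of two points of $\Lambda$. Passing to the quotient by this vector keeps the points distinct. We thus obtain a homomorphism $\mathbb Z^d\to\F_p^n$ that is injective on $\Lambda$, where $n=2+\lfloor2\log_p\#\Lambda\rfloor$. We regard the image of $\omega$ as a polynomial $f^\omega(X)$ of degree less than $n$.

Let $\kappa$ be the least power of $p$ with $\kappa^\ell\ge2\bar s$. Let $Q$ be the least power of $p$ with $Q\ge n\ell\kappa/\varepsilon$; it obeys the stated bound. Fix an irreducible $E\in\F[X]$ of degree $n$. Put
\[
f_i^\omega=(f^\omega)^{\kappa^i}\bmod E,\qquad H_t(\omega)=\big(f_0^\omega(t),\dots,f_{\ell-1}^\omega(t)\big).
\]
These maps are additive, because $\kappa$ is a power of the characteristic.

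Let $Q_0=Q-n\ell\kappa\ge(1-\varepsilon)Q$, and suppose that $\#\cN(R)<Q_0\,\#R$. Write $j_0,\dots,j_{\ell-1}$ for the base-$\kappa$ digits of $j$. By counting dimensions, there is a nonzero polynomial
\[
\Phi(X,Y_0,\dots,Y_{\ell-1})=\sum_{0\le j<\#R}\phi_j(X)\prod_iY_i^{j_i},\qquad\deg\phi_j<Q_0,
\]
that vanishes on $\cN(R)$. Since $E$ has no roots in $\F$, we may divide by a power of $E$ and assume that some $\phi_j$ is nonzero modulo $E$.

For $\omega\in R$, the polynomial $\Phi(X,f_0^\omega,\dots,f^\omega_{\ell-1})$ has degree less than $Q$ and vanishes on $\F$. So it is zero. Reducing modulo $E$ shows that $f^\omega$ is a root of $\sum_j\phi_jZ^j$ in the field $\F[X]/(E)$. This nonzero polynomial has degree less than $\#R$ and has $\#R$ distinct roots, a contradiction.
\end{proof}

The sample points are defined as follows. For $t\in\F$ and an additive character $\chi$ of $\F^\ell$, the map $\chi\circ H_t$ is a character of $\mathbb Z^d$. Hence $\chi(H_t(\omega))=e^{\mathrm i\omega\cdot\theta_{t,\chi}}$ for some $\theta_{t,\chi}\in\R^d$. We sample at the $m=Q^{\ell+1}$ points, counted with multiplicity,
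\begin{equation}\label{eq:points}
y^{t,\chi}=\cos\theta_{t,\chi}\in[-1,1]^d.
\end{equation}
The following estimate adapts the collision argument of Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}. The only property of the norm that it uses is the triangle inequality.

\begin{proposition}\label{prop:design}
For the points \eqref{eq:points}, every Banach space $\cV$, every $h\in\cV^N$ and every $R\subset\Lambda$ with $\#R\le\bar s$,
\begin{equation}\label{eq:design}
(1-\varepsilon)\no{\hat h_R}\le2\varepsilon\no{\hat h}+\bar s\,\nt{Ah}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\bar s\le\#\Lambda$. Order the frequencies $\omega^1,\omega^2,\dots$ so that $\mu_j=\|\hat h_{\omega^j}\|$ is nonincreasing. It suffices to treat $R=\{\omega^1,\dots,\omega^{\bar s}\}$.

Call $\{\omega\in\Lambda:H_t(\omega)=\zeta\}$ the bucket $(t,\zeta)$. Each frequency lies in $Q$ buckets. By \eqref{eq:freq} and the orthogonality of characters, the sum of $\hat h_\omega$ over a bucket is
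\[
B_{t,\zeta}=Q^{-\ell}\sum_\chi\operatorname{Re}\chi(\zeta)\;u_h(y^{t,\chi}).
\]
For each $t$, at most $\bar s$ buckets belong to $\cN(R)$. Therefore
\begin{equation}\label{eq:buckets}
\sum_{(t,\zeta)\in\cN(R)}\|B_{t,\zeta}\|\le\frac{\bar sQ}m\sum_{t,\chi}\|u_h(y^{t,\chi})\|\le\bar sQ\,\nt{Ah}.
\end{equation}

Let $n_j$ count the buckets in $\cN(R)$ that contain both $\omega^j$ and an earlier frequency. In each bucket of $\cN(R)$ the earliest frequency lies in $R$. The norm of its coefficient is at most $\|B_{t,\zeta}\|$ plus the norms of the other coefficients in the bucket. Summing and using \eqref{eq:buckets},
\begin{equation}\label{eq:collide}
\sum_{j\le\bar s}(Q-n_j)\mu_j\le\bar sQ\,\nt{Ah}+\sum_jn_j\m_j.
\end{equation}

For $J\le\bar s$, expansion of $\{\omega^1,\dots,\omega^J\}$ gives $\sum_{j\le J}n_j\le\varepsilon QJ$. Let $R'$ be a set of at most $\bar s$ frequencies outside $R$. Then $\#\cN(R\cup R')\le Q(\bar s+\#R')-\sum_{\omega^j\in R'}n_j$, so expansion gives $\sum_{\omega^j\in R'}n_j\le\varepsilon Q(\bar s+\#R')$. Dividing the frequencies into consecutive blocks of length $\bar s$, we find that $\sum_{j\le J}n_j\le2\varepsilon QJ$ for all $J$.

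Summation by parts now yields
\[
\sum_{j\le\bar s}n_j\mu_j\le\varepsilon Q\no{\hat h_R},\qquad\sum_jn_j\mu_j\le2\varepsilon Q\no{\hat h}.
\]
Substituting these bounds in \eqref{eq:collide} proves \eqref{eq:design}.
\end{proof}

\begin{theorem}\label{thm:design}
For all integers $s,\ell\ge1$, the construction \eqref{eq:points} gives
\begin{equation}\label{eq:mdesign}
m\le(2\Theta^2s)^{1+1/\ell}\big(C\Theta k^2\ell\log(2\Theta^2N)\big)^{\ell+1}
\end{equation}
deterministic points with the following property. For every Banach space $\cV$, every $c\in\cV^N$ and every $c^\#$ admissible for \eqref{eq:scs},
\[
\no{c-c^\#}\le4\sigma_s(c)+9\Theta^2s\,\eta.
\]
For the Chebyshev system of fixed total degree with $d\le s^{O(1)}$, one can take $m\le s^{1+o(1)}$.
\end{theorem}

\begin{proof}
Take $\bar s=\Theta^2s$ and $\varepsilon=1/(9\Theta)$. Since $\#\Lambda\le\Theta^2N$, Lemma~\ref{lem:expander} gives \eqref{eq:mdesign}. For $\#S\le s$, apply \eqref{eq:design} to $R=\{\omega:|\omega|\in S\}$. As $1\le\Theta_\nu\le\Theta$, we obtain
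\[
\no{h_S}\le\tfrac14\no h+\tfrac98\Theta^2s\,\nt{Ah}.
\]
Now use Lemma~\ref{lem:nsp}. For the last assertion, take $\ell=\lceil\sqrt{\log(2s)}\,\rceil$.
\end{proof}

Using the weights $\Theta_\nu$, as in \cite{CDTW}, removes the powers of $\Theta$ and lets the degree grow. This gives a convergence rate for \eqref{eq:affine} that needs no knowledge of which parameters are important.

\begin{corollary}[Affine problems in any Banach space]\label{cor:pde}
Let $0<\vartheta<1$, and let $\beta\in\ell_\vartheta(\mathbb N)$ be nonnegative with $\|\beta\|_1<1$. For all $d,\ell\ge1$ and $s\ge2$ there are a Chebyshev index set and
\[
m\le C_{\beta,\vartheta,\ell}\,s^{1+1/\ell}\big(\log^3s\,\log(2d)\big)^{\ell+1}
\]
deterministic points with the following property. Let $u$ solve \eqref{eq:affine} in any Banach space, with $\|u_0\|\le1$ and with $\|B_j\|\le\beta_j$ after some permutation of the parameters. Put $b_i=u(y^i)/\sqrt m$ and $\eta=s^{-1/\vartheta}$. Then every minimizer $c^\#$ of $\sum_\nu\Theta_\nu\|z_\nu\|$ subject to $\nt{Az-b}\le\eta$ satisfies
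\[
\sup_{y\in[-1,1]^d}\|u(y)-u_{c^\#}(y)\|\le C_{\beta,\vartheta}\,s^{1-1/\vartheta}.
\]
\end{corollary}

\begin{proof}
Choose $1\le k\le C_{\beta,\vartheta}\log s$ with $\|\beta\|_1^{k+1}/(1-\|\beta\|_1)\le\eta$. Let $\cJ$ be the total degree set of order $k$, so that $\#\Lambda\le(2d+1)^k$. Use the points \eqref{eq:points} with $\bar s=s$ and $\varepsilon=1/9$. Lemma~\ref{lem:expander} gives the bound on $m$.

Let $u_c$ be the Neumann series of $u$ truncated at degree $k$. Then $\sup\|u-u_c\|\le\eta$, so $c$ is feasible. Substitute $y_j=(e^{\mathrm i\theta_j}+e^{-\mathrm i\theta_j})/2$ in the series, and group the terms by the multiplicities $\mu\in\mathbb N_0^{2d}$ of the $2d$ exponentials. Up to a permutation, the group $\mu$ has norm at most
\[
\frac{\|\mu\|_1!}{\mu!}\,\tilde\beta^\mu,\qquad\tilde\beta=(\beta_1/2,\beta_1/2,\beta_2/2,\beta_2/2,\dots).
\]
These numbers are $\vartheta$-summable over all finitely supported $\mu$, because $\|\tilde\beta\|_1<1$ and $\tilde\beta\in\ell_\vartheta$ \cite[Theorem 7.2]{CDS}. Each group contributes to one frequency, so $\|\hat c\|_{\cV,\vartheta}\le C_{\beta,\vartheta}$. Stechkin's inequality gives $\sigma_s(\hat c)\le C_{\beta,\vartheta}s^{1-1/\vartheta}$.

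By \eqref{eq:freq}, the objective is $\no{\hat z}$. The proof of Lemma~\ref{lem:nsp}, applied to the frequency vectors with \eqref{eq:design}, gives $\no{\hat c-\hat c^\#}\le4\sigma_s(\hat c)+9s\eta$. The left side bounds $\sup\|u_c-u_{c^\#}\|$, and the result follows.
\end{proof}

\section{Conclusion}

The nearly linear sample complexity of SCS in Hilbert spaces does not extend to all norms. With random samples and sufficiently many inactive parameters, the cost of a signal in a space of nontrivial type is governed by $\Gamma(c)^2$, and the cost of the worst signal by cotype. The quadratic order of the earlier Banach-valued bounds is attained in the supremum norm. For Chebyshev expansions of fixed degree in polynomially many variables, the same convex program needs only $s^{1+o(1)}$ deterministic samples in every Banach space.

Several questions remain open. For Legendre and Chebyshev systems of degree greater than one, we have located the threshold only up to the factor $\lambda_S$. Our lower bounds do not cover a fixed number of parameters, and we have not optimized the factors multiplying $\eta$. Theorem~\ref{thm:gap} shows that uniform recovery depends on more than cotype, but does not identify the relevant invariant. Finally, we do not know whether the subpolynomial factor in Theorem~\ref{thm:design} can be made polylogarithmic.

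\noindent\textbf{Correction.} The last sum in \eqref{eq:collide} is misprinted and should read $\sum_jn_j\mu_j$. No statement is affected.

\end{document}
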